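# Combinatorial Pure Exploration with Continuous Reward Functions: Tight Bounds, Oracle Efficiency and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider combinatorial pure exploration in stochastic bandits when the reward of a decision is a non-linear function of the arm parameters. For continuous and separable rewards (CPE-CS), Huang, Ok, Li and Chen identify the best decision with $O(\mathbf H_\Lambda\log(\mathbf H_\Lambda/\delta))$ samples, where $\mathbf H_\Lambda=\sum_i\Lambda_i^{-2}$ and $\Lambda_i$ is the consistent optimality radius of arm $i$. We introduce pivotal radii $\Gamma_i$, which satisfy $\Gamma_i\ge\Lambda_i$ for separable rewards. With these radii sorted increasingly, we prove the bound
$$O\Big(\sum_k\Gamma_{(k)}^{-2}\log\frac{2k}{\delta}+\Big(\max_k k\,\Gamma_{(k)}^{-2}\Big)\log\log\frac4{\Gamma_{(1)}}\Big)$$
for every continuous reward function, separable or not. The bound is minimax optimal up to a constant, already within CPE-CS, for every profile of radii at almost every scale. A variant with a slightly larger iterated-logarithm term needs only polynomially many oracle calls on all CPE-CS problems. It uses the usual maximization oracle for binary decisions, and an oracle for separable objectives otherwise.

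## 1 Introduction

In a stochastic multi-armed bandit, a learner observes samples from unknown distributions, called arms, and chooses which arm to sample next. In pure exploration, the learner must answer a question about the arms with error probability at most $\delta$, and is charged for each sample.

Combinatorial pure exploration asks for the best member of a large decision class. Chen et al. [2] studied linear rewards (CPE-L). Huang et al. [1] extended the model to continuous and separable rewards (CPE-CS). Their COCI algorithm uses $O(\mathbf H_\Lambda\log(\mathbf H_\Lambda/\delta))$ samples, and their lower bound for $m$ arms is $\Omega(\mathbf H_\Lambda+\mathbf H_\Lambda m^{-1}\log\delta^{-1})$. These bounds do not match, and the upper bound depends on separability. Moreover, COCI is implemented efficiently only under a bi-monotonicity condition. An efficient algorithm for all of CPE-CS was left open.

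In this paper, we sample an arm only when its own parameter can change the optimal decision. This rule leads to the *pivotal radius* $\Gamma_i$ and to the Pivotal Arm Refinement (PAR) algorithm. PAR handles all continuous rewards, a class we call CPE-C. On CPE-CS its bound is never worse than that of COCI, up to a constant, and it can be smaller by a factor of order $m$. We also give a lazy version, which finds an arm worth sampling without computing the set of all such arms.

We illustrate the results on resource planning with saturating responses, and on game trees, whose rewards are not separable.

Our contributions are (a) an improved sample complexity bound that does not need separability (Theorem 1), (b) a lower bound matching both of its terms (Theorem 2), and (c) an oracle-efficient algorithm for all CPE-CS problems that also improves the bound of COCI (Theorem 3).

**Related Work.** The closest work is [1]. We keep its confidence box and stopping rule, and our key lemma builds on its idea of replacing some coordinates by their true values.

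For arbitrary questions about Gaussian means, Chen et al. [3] use $O(\mathrm{Low}\cdot(\log\delta^{-1}+m^3+m\log\Delta^{-1}))$ samples. Here $\mathrm{Low}$ is the constant in the change-of-measure lower bound and $\Delta$ is the Euclidean distance to the nearest alternative. Asymptotically optimal methods are also known [10]. We compare with these in Section 3. Other work treats linear rewards [3, 4, 5, 6], bottleneck rewards [7] and game trees [8, 9].

For best-arm identification, the gap-entropy conjecture was recently proved [11, 12]. There the iterated logarithm is paid for the smallest gap only. Theorem 2 shows that CPE-CS behaves differently: all $m$ arms may have to pay it.

Several of our tools are borrowed. Phases of halving accuracy are standard [13], and so is bisection to find a relevant variable [17]. Our iterated-logarithm lower bound extends the method of Farrell [14] and of Chen and Li [15] by hiding a new random arm at every scale. Lower bounds with a logarithm of the number of arms were proved for top-$k$ identification in [16].

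## 2 Problem Definition

There are $m$ arms. Arm $i$ has an unknown distribution on $[0,1]$, and its parameter $\theta_i^*$ is the mean or the variance of that distribution. A *problem* consists of a finite decision class $\mathcal Y\subseteq\mathbb R^m$ and a reward function $r(\theta;y)$ that is continuous in $\theta\in[0,1]^m$. An *instance* also specifies the distributions, and must have a unique optimal decision $y^*$ under $\theta^*$. The problem is in CPE-CS if $r(\theta;y)=\sum_i r_i(\theta_i,y_i)$.

**Definition 1.** An algorithm for a problem is *$\delta$-correct* if, on every instance, it stops with an output other than $y^*$ with probability at most $\delta$. We write $T$ for its number of samples.

The maximization oracle $\phi(\theta)$ returns the first maximizer of $r(\theta;\cdot)$ in a fixed total order on $\mathcal Y$. (The proof of [1, Lemma 2] also uses consistent tie-breaking.) We assume that $\phi$ is not constant, since otherwise no samples are needed. The consistent optimality radius of [1] is
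$$\Lambda_i=\inf\{\|\theta-\theta^*\|_\infty:\ \phi_i(\theta)\ne y_i^*\}.$$
Throughout, $\inf\emptyset=\infty$ and $1/\infty=0$.

Let $\hat\theta_i$ be the sample mean or the unbiased sample variance of $s\ge2$ observations. Changing one observation changes either estimator by at most $1/s$. McDiarmid's inequality [19] therefore gives
$$\Pr[|\hat\theta_i-\theta_i^*|\ge\varepsilon]\le2e^{-2s\varepsilon^2}.\tag{1}$$
Our upper bounds use no other property of the distributions.

## 3 Solving CPE-C

A *box* is a product $B=I_1\times\dots\times I_m$ of non-empty closed intervals in $[0,1]$. Two points $u,v$ form a *pivotal pair* for arm $i$ if they differ only in coordinate $i$ and $\phi(u)\ne\phi(v)$. Arm $i$ is *pivotal in $B$* if $B$ contains such a pair. Any two points of a box are joined by a path that changes one coordinate at a time. Hence $\phi$ is constant on $B$ exactly when no arm is pivotal in $B$.

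Our algorithms shrink a box with the following subroutine.

> **Refine$(i,\ell,\eta)$.** Draw $\lceil2\cdot4^\ell\ln(2/\eta)\rceil$ fresh samples of arm $i$ and compute $\hat\theta_i$. Let $p$ be the point of $I_i$ closest to $\hat\theta_i$. Replace $I_i$ by $I_i\cap[p-2^{-\ell-1},\,p+2^{-\ell-1}]$.

> **Algorithm 1: PAR.** Start with $B=[0,1]^m$. For $\ell=1,2,\dots$:
> 1. Let $A_\ell$ be the set of arms pivotal in $B$.
> 2. If $A_\ell=\emptyset$, return the value of $\phi$ on $B$.
> 3. Set $n_\ell=|A_\ell|$ and $a_\ell=|\{j\le\ell:\ n_j=n_\ell\}|$.
> 4. For each $i\in A_\ell$, call Refine$\big(i,\ell,\delta/(3n_\ell^3a_\ell^2)\big)$.

The counter $a_\ell$ restarts whenever an arm leaves the active set. Using it in place of the phase number $\ell$ is what gives the optimal iterated-logarithm term. Step 1 may be expensive to compute, and Section 3.1 shows how to avoid it.

**Definition 2.** Let $Q(\rho)=\{\theta\in[0,1]^m:\|\theta-\theta^*\|_\infty\le\rho\}$. The *pivotal radius* of arm $i$ is
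$$\Gamma_i=\inf\{\rho:\ i\text{ is pivotal in }Q(\rho)\}.$$
The *pivotal hardness* is $\mathbf H_\Gamma=\sum_i\Gamma_i^{-2}$.

**Proposition 1.** *We have $\min_i\Gamma_i=\min_i\Lambda_i>0$. If the reward is separable, then $\Gamma_i\ge\Lambda_i$ for every $i$.*

Without separability, $\mathbf H_\Lambda$ does not control the sample complexity. Take $\mathcal Y=\{0,e_1\}$, the reward $y_1(\min_i\theta_i-\frac12)$, and Bernoulli arms of mean $\frac12+\varepsilon$. Then $\mathbf H_\Lambda=\varepsilon^{-2}$, although every arm needs $\Omega(\varepsilon^{-2})$ samples. Here $\mathbf H_\Gamma=m\varepsilon^{-2}$.

For a vector $\gamma$ of radii with sorted entries $\gamma_{(1)}\le\dots\le\gamma_{(m)}$, define
$$F(\gamma,\delta)=\sum_{k=1}^m\gamma_{(k)}^{-2}\ln\frac{2k}\delta,\qquad G(\gamma)=\Big(\max_k k\,\gamma_{(k)}^{-2}\Big)\ln\log_2\frac2{\gamma_{(1)}}.$$
Both quantities are non-increasing in each radius.

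**Theorem 1.** *On every CPE-C instance and for every $\delta\in(0,1)$, with probability at least $1-\delta$, PAR returns $y^*$ and*
$$T\le288\,F(\Gamma,\delta)+64\,G(\Gamma).$$

For separable rewards, Proposition 1 lets us replace $\Gamma$ by $\Lambda$. Finite radii are at most $1$, so $k\le k\Lambda_{(k)}^{-2}\le\mathbf H_\Lambda$ whenever $\Lambda_{(k)}$ is finite. Theorem 1 therefore implies the bound of [1], up to a constant. It reduces the dependence on small radii inside the logarithm from $\log$ to $\log\log$. Section 4.1 shows a further gain of order $m$ from using $\Gamma$.

The proof also applies to Gaussian arms with means in $[0,1]$, with different constants. The alternatives at $\ell_\infty$-distance close to $\Gamma_{(1)}$ show that $\mathrm{Low}=\Omega(\Gamma_{(1)}^{-2})$ and $\Gamma_{(1)}\ge\Delta/\sqrt m$. Our bound is thus
$$O\big(m\,\mathrm{Low}\cdot(\log(2m/\delta)+\log\log(4/\Gamma_{(1)}))\big).$$
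Up to a constant, this is at most the general bound of [3] whenever $\log\delta^{-1}\le m^2$. At constant $\delta$ it is smaller by a factor $\Omega(m^2/\log m)$. As $\delta\to0$ on a fixed instance, the bounds of [3, 10] can be smaller than ours.

The following lemma is the main step in the proof of Theorem 1.

**Lemma 1.** *Suppose that $\theta^*\in B$ and that every arm pivotal in $B$ has an interval of length at most $w$. Then $\Gamma_i\le w$ for every arm $i$ pivotal in $B$.*

*Proof.* Take a pivotal pair $u,v\in B$ for $i$. For each non-pivotal arm $j$ in turn, set coordinate $j$ of both points to $\theta_j^*$. The points stay in $B$, and their values under $\phi$ do not change because $j$ is not pivotal. We obtain a pivotal pair for $i$ that agrees with $\theta^*$ on the non-pivotal arms and is within $w$ of $\theta^*$ on the others. This pair lies in $Q(w)$. ∎

Both terms of Theorem 1 are necessary.

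**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $0<\gamma_1\le\dots\le\gamma_m\le\frac14$, there are two CPE-CS problems with binary decisions such that, for every $\delta\le0.1$ and every $\delta$-correct algorithm:*

*(a) The first problem has a Bernoulli instance with $\Lambda_i=\gamma_i$ for all $i$, on which $\Pr[T\ge c\,F(\gamma,\delta)]\ge\frac12$.*

*(b) Let $S\ge\log_2(2/\gamma_1)$ be an integer. For all but $O(\sqrt S\log S)$ values $s\in\{1,\dots,S\}$, the second problem has a Bernoulli instance with $\Lambda_i\ge2^{-s}\gamma_i$ for all $i$, on which $\Pr[T\ge c\,G(2^{-s}\gamma)]\ge\frac12$.*

Fix a profile $\gamma$ and consider the instances whose pivotal radii are at least $2^{-s}\gamma$. On this class PAR uses $O(F(2^{-s}\gamma,\delta)+G(2^{-s}\gamma))$ samples, without knowing $\gamma$ or $s$. Apply part (a) to $2^{-s}\gamma$ and part (b) to $\gamma$. With Proposition 1, they show that every algorithm needs this many samples in the worst case, outside a set of scales $s$ of density zero. The same holds within CPE-CS with $\Lambda$ in place of $\Gamma$. This is a minimax statement, and we do not claim optimality on each instance.

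### 3.1 Implementing the Arm Selection

COCI tests whether one coordinate $\phi_i$ varies over the box. For longest paths in an acyclic graph and general boxes, this test contains, up to ties, the problem of deciding whether an arc is possibly critical. That problem is NP-complete [18]. We use an easier test, which concerns the whole decision.

> **Check$(B,u)$**, for $u\in B$. Return a point $v\in B$ with $\phi(v)\ne\phi(u)$, or report "constant" if there is none.

An arbitrary counterexample does not tell us which arm to sample. It may come from a near-tie that exists only when poorly estimated arms are far from their true values. The next algorithm either rules out this possibility or moves to one of those arms.

> **Algorithm 2: Lazy-PAR.** Start with $B=[0,1]^m$ and levels $\ell_1=\dots=\ell_m=0$.
> 1. Pick $u\in B$ and call Check$(B,u)$. If it reports "constant", return $\phi(u)$. Otherwise let $v$ be the returned point.
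> 2. Join $u$ to $v$ by changing their differing coordinates one at a time. By bisection on this path, replace $(u,v)$ by two consecutive points with different values of $\phi$. Let $i$ be the coordinate in which they differ.
> 3. Let $W=\{j:\ell_j<\ell_i\}$. For $z\in\{u,v\}$, let $B[z]=\{\theta\in B:\theta_j=z_j\text{ for all }j\notin W\}$ and call Check$(B[z],z)$. If a call returns a point $z'$, set $(u,v)\leftarrow(z,z')$ and go to step 2.
> 4. Increase $\ell_i$ by one and set $k=|\{j:\ell_j\ge\ell_i\}|$. Call Refine$\big(i,\ell_i,\delta/(3k^2\ell_i^2)\big)$ and go to step 1.

**Lemma 2.** *Step 4 is reached after at most $m$ passes through steps 2 and 3. If $\theta^*\in B$, then on entering step 4 we have $\Gamma_i\le2^{-\ell_i}$.*

*Proof.* A pair $(z,z')$ found in step 3 differs only on $W$. The next arm found in step 2 therefore has a strictly smaller level, which bounds the number of passes.

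On entering step 4, $\phi$ is constant on each of $B[u]$ and $B[v]$. Set the coordinates in $W$ of both $u$ and $v$ to their true values. This changes neither value of $\phi$, and $i\notin W$, so the points still form a pivotal pair for $i$. Every $j\notin W$ has $|I_j|\le2^{-\ell_j}\le2^{-\ell_i}$. Hence the new pair lies in $Q(2^{-\ell_i})$. ∎

**Theorem 3.** *Let $L^*=\log_2(2/\Gamma_{(1)})$. On every CPE-C instance, with probability at least $1-\delta$, Lazy-PAR returns $y^*$ and*
$$T\le48\,F(\Gamma,\delta)+32\,\mathbf H_\Gamma\ln L^*.$$
*On the same event, it makes $O(m^2L^*)$ calls to Check and $O(m^2L^*\log2m)$ further calls to $\phi$.*

The bound on oracle calls does not depend on $\delta$. Since $\mathbf H_\Gamma\le(1+\ln m)\max_kk\Gamma_{(k)}^{-2}$, Lazy-PAR loses at most a factor $O(\log m)$ against Theorem 1, and only in the iterated-logarithm term. Its bound also implies that of [1]. Both sample bounds can be made to hold in expectation (Appendix A.6).

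It remains to implement Check. We assume that each known univariate function $r_i(\cdot,a)-r_i(\cdot,b)$ can be maximized over an interval. Following [1], $\phi$ is *bi-monotone* if each $\phi_i$ is monotone in $\theta_i$ and monotone in the opposite direction in all other coordinates.

**Proposition 2.** *Check can be implemented:*

*(a) with two calls to $\phi$, for every CPE-CS problem with $\mathcal Y\subseteq\{0,1\}^m$;*

*(b) with two calls to a separable oracle, for every CPE-CS problem, where this oracle takes functions $w_1,\dots,w_m$ and returns the first maximizer of $\sum_iw_i(y_i)$ over $\mathcal Y$;*

*(c) with $2m+1$ calls to $\phi$, whenever $\phi$ is bi-monotone.*

For non-binary decisions, some access beyond $\phi$ is necessary.

**Proposition 3.** *Fix $\delta\le0.1$. Consider a $\delta$-correct algorithm for CPE-CS that knows the functions $r_i$ but sees $\mathcal Y\subseteq\{-1,0,1\}^m$ only through $\phi$. Suppose that on every instance with $\mathbf H_\Lambda=16$, with probability at least $\frac12$, it stops within $N(m)$ samples and $q(m)$ oracle calls. Then $q(m)=\Omega(2^m)$, however large $N(m)$ is.*

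## 4 Applications

### 4.1 Resource Planning

The water resource problem of [1] maximizes $\sum_i(\theta_iy_i-f_i(y_i))$ subject to $\sum_iy_i\ge b$ and $0\le y_i\le c_i$. The efficient implementation given there assumes monotone marginal costs and a constraint that is always tight. For integer amounts, dynamic programming over partial sums gives a separable oracle in time polynomial in $m$ and $\sum_ic_i$. Lazy-PAR thus needs neither assumption, and it allows responses that are non-linear in $\theta_i$. For the partitioned opinion sampling problem of [1], $\phi$ is bi-monotone, so Proposition 2(c) applies.

Pivotal radii help when responses saturate. Suppose that a project is built at all sites or at none, so $\mathcal Y=\{\mathbf 0,\mathbf 1\}$, and let
$$r_i(\theta_i,y_i)=y_i\Big(\frac1{4m}-\max\{\tfrac12-\theta_i,\,0\}\Big).$$
Take Bernoulli arms with $\theta_1^*=\frac14+\varepsilon$, where $0<\varepsilon\le\frac18$, and $\theta_i^*=\frac34$ for $i\ge2$. Every $\Lambda_i$ equals $\varepsilon$. On $Q(\frac14)$ the reward depends only on $\theta_1$, so $\Gamma_i\ge\frac14$ for $i\ge2$. Hence
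$$\mathbf H_\Lambda=m\varepsilon^{-2},\qquad\mathbf H_\Gamma\le\varepsilon^{-2}+16m.$$
COCI does pay this factor of $m$. The two decisions differ in every coordinate, so it samples all arms in turn until it stops.

### 4.2 Game Trees

Consider a tree of max and min nodes whose leaves are distinct arms. The root is a max node, the decisions are its children, and the reward of a child is its minimax value. This reward is not separable in general.

Let $\Delta_*$ be the gap between the true values of the two best children. Let $\mathrm{span}_i$ be the difference between the largest and smallest true values on the path from the root to leaf $i$.

**Lemma 3.** *For game trees, $\Gamma_i\ge\frac12\max\{\Delta_*,\mathrm{span}_i\}$, and Check needs two calls to $\phi$.*

Per-leaf quantities of this kind govern the bounds of the specialized algorithms in [8, 9]. Theorem 3 recovers them from the general definition, and charges $\log(2k/\delta)$ to the $k$-th hardest leaf in place of $\log(m/\delta)$.

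## 5 Applying Lazy-PAR to CPE-L

In CPE-L, decisions are binary and $r(\theta;y)=\sum_i\theta_iy_i$. The CLUCB algorithm [2] needs only $\phi$. Its hardness is $\mathrm{width}(\mathcal Y)^2\,\mathbf H_\Delta$, with the exchange width and the reward-gap hardness defined in [2]. Huang et al. proved that $\mathbf H_\Lambda\le\mathrm{width}(\mathcal Y)^2\,\mathbf H_\Delta$ [1, Lemma 4], but had no efficient algorithm attaining $\mathbf H_\Lambda$ under general constraints.

By Theorem 3 and Proposition 2(a), Lazy-PAR uses
$$O\big(\mathbf H_\Lambda(\log(2m/\delta)+\log\log(4/\Lambda_{(1)}))\big)$$
samples and polynomially many calls to $\phi$, for every decision class. The same holds for all non-linear separable rewards on binary decisions. For linear rewards, methods that average errors across arms [3, 4, 5, 6] can use fewer samples on some instances, and we do not claim to improve on them there.

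## 6 Future Work

We do not know whether an oracle-efficient algorithm can attain the term $G(\Gamma)$ of Theorem 1 exactly. The reward function in Theorem 2(b) is continuous and monotone but has structure at infinitely many scales, so smooth or piecewise linear rewards may allow a smaller iterated-logarithm term. Pivotal radii may also be useful in the fixed-budget and PAC settings.

# Appendix

Appendix A contains the remaining proofs for Section 3, and Appendix B the proof for Section 4.

## A Proofs for Section 3: Solving CPE-C

### A.1 Proof of Proposition 1

Some arm is pivotal in $Q(\rho)$ exactly when $Q(\rho)$ contains a point with $\phi(\theta)\ne y^*$. Hence both minima equal the $\ell_\infty$-distance from $\theta^*$ to $\{\theta:\phi(\theta)\ne y^*\}$. This distance is positive because $\mathcal Y$ is finite, $r$ is continuous and $y^*$ is the unique optimum.

Now let $r$ be separable, and let $u,v\in Q(\rho)$ be a pivotal pair for $i$. Put $y=\phi(u)$ and $y'=\phi(v)$. Suppose that $y_i=y_i'$. Then $r(\cdot;y)-r(\cdot;y')$ has the same value at $u$ and $v$. It is non-negative at $u$ and non-positive at $v$, so it vanishes at both. Each of $y,y'$ must then precede the other in the tie-breaking order, which is impossible.

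So $y_i\ne y_i'$, and one of them differs from $y_i^*$. Thus $\Lambda_i\le\rho$. ∎

### A.2 Proof of Theorem 1

Let $\xi$ be the event that $\theta^*\in B$ throughout the run.

**Lemma 4.** *If the parameters $\eta$ of the calls to Refine sum to at most $\delta$ on every run, then $\Pr[\xi]\ge1-\delta$.*

*Proof.* Say that a call fails if $|\hat\theta_i-\theta_i^*|>2^{-\ell-1}$. By (1), given the past, a call fails with probability at most its $\eta$. The expected number of failures is therefore at most $\delta$. If $\theta_i^*\in I_i$, then $|p-\theta_i^*|\le|\hat\theta_i-\theta_i^*|$. So a call that does not fail keeps $\theta^*$ in $B$. ∎

**Lemma 5.** *Let $n_1\ge\dots\ge n_L\ge1$ be integers and $a_\ell=|\{j\le\ell:n_j=n_\ell\}|$. Put $x_\ell=n_\ell4^\ell$ and $X=\max_\ell x_\ell$. Then*
$$\sum_\ell x_\ell\ln a_\ell\le3\sum_\ell x_\ell\ln(2n_\ell)+\tfrac83X\ln L.$$

*Proof.* Let $d_\ell=L-\ell+1$. Split $\{1,\dots,L\}$ into maximal blocks on which $n_\ell$ is constant, so that $a_\ell$ is the position of $\ell$ in its block. Call a block with length $a$ and last index $e$ *long* if $a>d_e^2$, and *short* otherwise.

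Within a block, $x_\ell$ grows by a factor of $4$ at each step. A block of length $a$ therefore contributes at most $\frac43X\ln a$. Suppose that a long block with length $a'$ and last index $e'$ precedes a block of length $a$. Then $d_{e'}>a$, so $a'>a^2$. The logarithms of the lengths of the long blocks thus at least halve from one to the next, and their sum is at most $2\ln L$. Long blocks contribute at most $\frac83X\ln L$ in total.

In a short block, $a_\ell\le d_e^2\le d_\ell^2$. Short blocks therefore contribute at most $2\sum_\ell x_\ell\ln d_\ell$. If $d_\ell\le n_\ell$, then $x_\ell\ln d_\ell\le x_\ell\ln n_\ell$. Otherwise $x_\ell\le d_\ell4^{L+1-d_\ell}$. Since $\ln d\le(d-1)\ln2$ for integers $d\ge1$, the terms of the second kind sum to at most
$$4^L\ln2\sum_{d\ge1}d(d-1)4^{1-d}=\tfrac{32}{27}\,4^L\ln2\le\tfrac32\,x_L\ln2.$$
So short blocks contribute at most $2\sum_\ell x_\ell\ln n_\ell+3x_L\ln2\le3\sum_\ell x_\ell\ln(2n_\ell)$. ∎

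*Proof of Theorem 1.* The pairs $(n_\ell,a_\ell)$ are distinct on every run. The parameters $\eta$ therefore sum to at most
$$\sum_{n,a\ge1}n\cdot\frac\delta{3n^3a^2}=\frac\delta3\Big(\frac{\pi^2}6\Big)^2<\delta.$$
By Lemma 4 we may assume $\xi$. If PAR stops, then $\phi$ is constant on a box containing $\theta^*$, so the output is $y^*$.

The boxes are nested, so $A_1\supseteq A_2\supseteq\cdots$. At the start of phase $\ell$, every arm in $A_\ell$ thus has an interval of length at most $2^{1-\ell}$. Lemma 1 gives
$$n_\ell\ge k\quad\Longrightarrow\quad4^\ell\le4\,\Gamma_{(k)}^{-2}.\tag2$$
Taking $k=1$ shows that the number $L$ of phases with samples is at most $\log_2(2/\Gamma_{(1)})$. Taking $k=n_\ell$ shows that $X\le4\max_kk\Gamma_{(k)}^{-2}$. Hence $X\ln L\le4G(\Gamma)$.

A call to Refine uses at most $3\cdot4^\ell\ln(2/\eta)$ samples, and here $2/\eta\le(2n_\ell/\delta)^3a_\ell^2$. By Lemma 5,
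$$T\le\sum_\ell x_\ell\Big(9\ln\frac{2n_\ell}\delta+6\ln a_\ell\Big)\le27\sum_\ell x_\ell\ln\frac{2n_\ell}\delta+64\,G(\Gamma).$$
Since $(n!)^2\ge n^n$, we have $n\ln(2n/\delta)\le2\sum_{k\le n}\ln(2k/\delta)$. Together with (2), this gives
$$\sum_\ell x_\ell\ln\frac{2n_\ell}\delta\le2\sum_k\ln\frac{2k}\delta\sum_{\ell:\,n_\ell\ge k}4^\ell\le\frac{32}3\,F(\Gamma,\delta).$$
The theorem follows. ∎

### A.3 Proof of Theorem 2

**Part (a).** Let $\mathcal Y=\{0,1\}^m$ and $r_i(\theta_i,y_i)=y_i(\theta_i-\frac12)$. Draw independent uniform signs $\sigma_i$, and give arm $i$ the mean $\frac12+\sigma_i\gamma_i$. Then $\Lambda_i=\gamma_i$, and a correct output determines all the signs.

Let $D_i(n)$ be the number of ones minus the number of zeros among the first $n$ samples of arm $i$. On $\{T<\infty\}$, let $T_i$ be the number of samples of arm $i$. Given the whole run, the signs are independent, and the log-odds of $\sigma_i=1$ are
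$$\lambda_i=b_iD_i(T_i),\qquad b_i=\ln\frac{1+2\gamma_i}{1-2\gamma_i}\le5\gamma_i.$$

We first show that these log-odds must be large. Put $V=\sum_ie^{-|\lambda_i|}$. The posterior probability that the output is correct is at most $\prod_i(1+e^{-|\lambda_i|})^{-1}\le1/(1+V)$. Correctness gives $\mathbb E[\mathbf 1\{T<\infty\}\,V/(1+V)]\le\delta$. By Markov's inequality,
$$\Pr[T<\infty,\ V>\sqrt\delta]\le\sqrt\delta+\delta<0.42.$$
If $V\le\sqrt\delta$, the $k$-th smallest $|\lambda_i|$ is at least $\ln(k/\sqrt\delta)\ge\frac12\ln(k/\delta)$. The weights $\gamma_k^{-2}$ are non-increasing, so the rearrangement inequality gives
$$\sum_i\gamma_i^{-2}|\lambda_i|\ge\tfrac12F',\qquad\text{where }F'=\sum_k\gamma_k^{-2}\ln\frac k\delta.\tag3$$

We next bound how fast the log-odds can grow. Let $\tilde D_i(n)=D_i(n)-2\sigma_i\gamma_in$ and $u_i=250\gamma_i$, and define
$$Z_i=\sup_{n\ge0}\big(u_i|\tilde D_i(n)|-u_i^2n/2\big)\ge0.$$
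Given the signs, Hoeffding's lemma shows that $\exp(\pm u_i\tilde D_i(n)-u_i^2n/2)$ are supermartingales. Ville's maximal inequality gives $\Pr[Z_i>z]\le2e^{-z}$, so $\mathbb EZ_i\le2$. Also
$$|\lambda_i|\le5\gamma_i|\tilde D_i(T_i)|+10\gamma_i^2T_i\le Z_i/50+635\gamma_i^2T_i.\tag4$$

Let $H=\sum_i\gamma_i^{-2}$. By Markov's inequality, $\sum_i\gamma_i^{-2}Z_i/50\le H/2$ except with probability $0.08$. Combining (3) and (4), with probability at least $\frac12$ we have $635\,T\ge(F'-H)/2$; this is trivial when $T=\infty$. Since $\delta\le0.1$, we have $F'\ge2H$ and $F'\ge F(\gamma,\delta)/2$. Thus $T\ge F(\gamma,\delta)/5080$ with probability at least $\frac12$. The same holds for some fixed choice of signs.

**Part (b).** Let $k$ maximize $k\gamma_k^{-2}$. We construct tied parameter vectors for which, at each scale, a change in one hidden arm breaks the tie.

*The problem.* Let $\beta=1/(4k)$. For $d\in\{0,1\}^{\mathbb N}$, put
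$$x(d)=\tfrac14+\sum_{n\ge1}d_n4^{-n}\in[\tfrac14,\tfrac7{12}],\qquad g(x(d))=\sum_{n\ge1}d_n\beta^n.$$
Both sums are continuous in $d$ and strictly increasing in the lexicographic order. So $g$ is well defined, continuous and increasing on a compact set. Extend it linearly across the gaps of this set, and by constants on either side. This gives a continuous non-decreasing function on $[0,1]$.

Let $y^1$ be the indicator vector of $\{1,\dots,k\}$ and $\mathcal Y=\{\mathbf 0,y^1\}$. Put $r_i(\theta_i,y_i)=y_i(g(\theta_i)-g_0)$, where
$$kg_0=\sum_{j\ge1}\big((k-1)\beta^{2j-1}+k\beta^{2j}\big).$$
Decision $\mathbf 0$ has reward $0$, and $y^1$ has reward $f(\theta)=\sum_{i\le k}g(\theta_i)-kg_0$. Arms $i>k$ have mean $\frac12$ and $\Lambda_i=\infty$.

*The instances.* For $h=(h_1,h_2,\dots)\in\{1,\dots,k\}^{\mathbb N}$, define $\theta^h$ as follows. Arm $i\le k$ has mean $x(d)$, where $d_{2j-1}=0$ if $h_j=i$, and all other digits are $1$. Then $f(\theta^h)=0$.

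Let $\theta^{h,j}$ be obtained from $\theta^h$ by changing digit $2j-1$ of arm $h_j$ to $1$. Then $f(\theta^{h,j})=\beta^{2j-1}$, and $\theta^{h,j}$ does not depend on $h_j$.

At either point, subtracting $16^{-j}$ from the first $k$ coordinates sets their digits $2j$ to zero. This lowers $f$ by $k\beta^{2j}=\beta^{2j-1}/4$, which has two consequences.

- By monotonicity, $f>0$ on the cube of radius $16^{-j}$ around $\theta^{h,j}$. So $\theta^{h,j}$ is an instance with optimum $y^1$ and all $\Lambda_i\ge16^{-j}$.
- The point $\theta^h$ is a limit of instances with optimum $\mathbf 0$. The probability of outputting $y^1$ within a fixed number of samples is continuous in the means. So under $\theta^h$ the algorithm outputs $y^1$ with probability at most $\delta$.

*Change of measure.* Draw $h_1,h_2,\dots$ independently and uniformly. Let $P_0$ and $P_j$ be the joint laws of $h$ and the run under $\theta^h$ and $\theta^{h,j}$, respectively. A superscript $t$ denotes truncation of the run after $\lfloor t\rfloor$ samples.

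Given $h$, the two models differ only in arm $h_j$, by $4\cdot16^{-j}$. The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, and here $q(1-q)\ge\frac3{16}$. One sample of arm $h_j$ therefore contributes at most $\kappa_j=100\cdot256^{-j}$. Under $P_j$ the run is independent of $h_j$, so this arm receives at most $t/k$ of the first $t$ samples in expectation. The chain rule gives
$$\mathrm{KL}(P_j^t\,\|\,P_0^t)\le\kappa_jt/k.\tag5$$

*Counting scales.* Put $\tau_j=k/(50\kappa_j)$ and $t_j=5\tau_j\ln j$. Call $j$ *fast* if $P_j[T>t_j]<\frac12$. Let $E_j$ be the event that $\tau_j<T\le t_j$ and the output is $y^1$.

By (5) and Pinsker's inequality, $P_j[T\le\tau_j,\text{ output }y^1]\le\delta+0.1$. For fast $j$, correctness then gives
$$P_j[E_j]\ge\tfrac12-\delta-(\delta+0.1)\ge0.2.$$
Apply (5) at time $t_j$, data processing, and the inequality $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$. We obtain $0.2\ln(1/P_0[E_j])\le\ln2+0.1\ln j$, that is,
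$$P_0[E_j]\ge\frac1{32\sqrt j}.$$
If $j\le S$ and $E_j$ occurs, then $\tau_j\in[T/(5\ln S),T)$. Since $\tau_{j+1}=256\tau_j$, at most $1+\log_{256}(5\ln S)$ of the events $E_1,\dots,E_S$ occur together. Taking expectations under $P_0$, the number of fast $j\le S$ is at most $32\sqrt S\,(1+\log_{256}(5\ln S))$.

*Conclusion.* For $s\le S$, let $j=\lfloor\frac14\log_2(2^s/\gamma_k)\rfloor$. Then $s/4-1\le j\le S$, and each $j$ arises from at most four values of $s$. Discard the values $s<4\sqrt{2S}+4$, and then those for which $j$ is fast. This removes $O(\sqrt S\log S)$ values.

For each remaining $s$, some instance $\theta^{h,j}$ has $\Pr[T>t_j]\ge\frac12$. Its radii satisfy $\Lambda_i\ge16^{-j}\ge2^{-s}\gamma_i$ for $i\le k$, and are infinite for $i>k$. Moreover, $256^j\ge(2^s/\gamma_k)^2/256$ and $j^2\ge2S\ge\log_2(2^{s+1}/\gamma_1)$. Therefore
$$t_j=\frac{k\,256^j\ln j}{1000}\ge\frac{G(2^{-s}\gamma)}{512000}.\qquad∎$$

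### A.4 Proof of Theorem 3

Label each call to Refine by $(k,\ell)$, where $\ell$ is the new level of the arm. This call is the $k$-th time that an arm reaches level $\ell$, so the labels are distinct. The parameters $\eta$ thus sum to at most $\frac\delta3(\pi^2/6)^2<\delta$. By Lemma 4 we may assume $\xi$, and then any output equals $y^*$.

By Lemma 2, an arm that reaches level $\ell$ has $\Gamma_i\le2^{1-\ell}$. A call with label $(k,\ell)$ therefore implies $\Gamma_{(k)}\le2^{1-\ell}$, and in particular $\ell\le L^*$. There are at most $mL^*$ calls, so the algorithm stops. Summing their costs gives
$$T\le\sum_k\ \sum_{\ell:\,4^\ell\le4\Gamma_{(k)}^{-2}}3\cdot4^\ell\Big(3\ln\frac{2k}\delta+2\ln L^*\Big)\le48\,F(\Gamma,\delta)+32\,\mathbf H_\Gamma\ln L^*.$$

Each call to Refine is preceded by at most $2m+1$ calls to Check and at most $m$ bisections. A bisection keeps two points of the path with different values of $\phi$. The value at the middle point differs from at least one of them, so $O(\log2m)$ evaluations of $\phi$ suffice. ∎

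### A.5 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* One oracle call gives $y=\phi(u)$. Say that $y'$ *beats* $y$ at $\theta$ if it has a larger reward, or an equal reward and an earlier position in the order. Then $\phi(\theta)\ne y$ exactly when some $y'$ beats $y$ at $\theta$.

(a) Choose $v_i\in I_i$ to maximize $r_i(\cdot,1-y_i)-r_i(\cdot,y_i)$. The point $v$ maximizes $r(\cdot;y')-r(\cdot;y)$ over $B$ for all $y'$ at once. So $\phi$ is constant on $B$ if $\phi(v)=y$, and otherwise we return $v$. For linear rewards this is essentially the stopping test of CLUCB [2].

(b) Let $w_i(a)=\max_{t\in I_i}(r_i(t,a)-r_i(t,y_i))$. For every $y'$,
$$\sum_iw_i(y_i')=\max_{\theta\in B}\big(r(\theta;y')-r(\theta;y)\big),$$
and this is zero for $y'=y$. If the separable oracle returns $y$, then nothing beats $y$ anywhere in $B$. If it returns $y'\ne y$, then $y'$ beats $y$ at the point whose coordinates attain the maxima $w_i(y_i')$. We return that point.

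(c) As observed in [1, Theorem 3], the extremes of $\phi_i$ over $B$ are attained at two corners: coordinate $i$ high and all others low, and the reverse. Evaluate $\phi$ at these $2m$ corners. Return any corner whose value differs from $y$. If there is none, every $\phi_i$ is constant on $B$. ∎

*Proof of Proposition 3.* Let $n=m-1\ge1$ and $0<\varepsilon<\frac12$. Let $\psi(t)$ be $(t-\frac12)/\varepsilon$ clipped to $[-1,1]$. Put
$$r_i(t,a)=a\,\psi(t)-|a|\Big(1-\frac1{2n}\Big)\quad(i\le n),\qquad r_m(t,a)=a\big(t-\tfrac12\big).$$
All arms are Bernoulli, and arm $m$ has mean $\frac34$.

The base instance has $\mathcal Y=\{\mathbf 0\}\times\{0,1\}$ and means $\frac12$ on the first $n$ arms. Its hardness is $\mathbf H_\Lambda=16$ for every $\varepsilon$. For $\sigma\in\{-1,1\}^n$, instance $\sigma$ has $\mathcal Y=\{\mathbf 0,\sigma\}\times\{0,1\}$ and means $\frac12+\varepsilon\sigma_i$. Its unique optimum is $(\sigma,1)$.

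The two oracles can differ at $\theta$ only if $\sum_{i\le n}\sigma_i\psi(\theta_i)\ge n-\frac12$. This forces $\sigma_i\psi(\theta_i)\ge\frac12$ for all $i\le n$, which holds for at most one $\sigma$.

On the base instance, with probability at least $\frac12-\delta$, the algorithm outputs $(\mathbf 0,1)$ within $N$ samples and $q$ calls. Draw $\sigma$ uniformly and couple the two runs. They diverge within these limits with probability at most $N\varepsilon+q2^{-n}$. Correctness on the instances $\sigma$ gives $\delta\ge\frac12-\delta-N\varepsilon-q2^{-n}$. Letting $\varepsilon\to0$ yields $q\ge0.3\cdot2^n$. ∎

### A.6 Bounds in Expectation

We use the parallel simulation technique of [15]. Let $U(\delta)\ge1$ be the sample bound of Theorem 1 or Theorem 3. Run independent copies $j=1,2,\dots$ of the algorithm with error parameters $\delta8^{-j}$. At each time that is an odd multiple of $2^{j-1}$, let copy $j$ take one sample or stop. Return the first output. The error probability is at most $\sum_j\delta8^{-j}<\delta$.

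Let $J$ be the first copy for which $\xi$ holds, so that $\Pr[J\ge j]\le8^{1-j}$. Since $U(\delta8^{-j})\le(1+3j)U(\delta)$, copy $J$ stops by time $2^J(2+3J)U(\delta)$. Hence
$$\mathbb ET\le\sum_{j\ge1}8^{1-j}\,2^j(2+3j)\,U(\delta)=O(U(\delta)).$$

## B Proof for Section 4: Applications

*Proof of Lemma 3.* Take a pivotal pair for leaf $i$ in $Q(\rho)$, with $i$-th coordinates $t_1<t_2$. Let this coordinate range over $t\in[t_1,t_2]$ with the others fixed. Let $V(t)$ be the value of the child of the root whose subtree contains $i$. Let $z$ be the largest value among the other children, which does not depend on $t$. Since the decision changes, $V(t_1)\le z\le V(t_2)$ and $V(t_1)<V(t_2)$.

Along the path from leaf $i$ to this child, each node takes the maximum or minimum of the previous value and a constant. As $V$ is not constant, each value on the path is $t$ clipped to an interval, and these intervals are nested. The last of them meets $[t_1,t_2]$ in $[V(t_1),V(t_2)]$, which contains $z$.

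At $t=z$, every node on the path therefore has value $z$, and so does the root. Two children of the root tie at this value. This point lies in $Q(\rho)$, and all node values are $1$-Lipschitz in the $\ell_\infty$ norm. Hence $\mathrm{span}_i\le2\rho$ and $\Delta_*\le2\rho$.

For Check$(B,u)$, let $y=\phi(u)$. Set the leaves below $y$ to their lower endpoints and all other leaves to their upper endpoints. The resulting point maximizes $r(\cdot;y')-r(\cdot;y)$ over $B$ for every $y'$. One more call to $\phi$ completes the test, as in Proposition 2(a). ∎
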